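# Gradient Descent with Lies: The Price of Adversarial Corruption in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) finds an $\epsilon$-stationary point of a smooth nonconvex function with $\mathcal O(\epsilon^{-2})$ gradients, in any dimension and without evaluating the function. In this work, we determine how this complexity changes when an adversary replaces $b$ of the gradients, at times of its choice, with arbitrary vectors. The dimension-free complexity is $\Theta(\epsilon^{-2}+b\epsilon^{-1/2})$ on the unit ball and $\Theta(\epsilon^{-2}+b\epsilon^{-1})$ on the whole space. Once the corrupted fraction exceeds order $\sqrt\epsilon$, every gradient method on the ball needs a number of queries exponential in the dimension. If the replies also contain function values, which may be corrupted as well, the complexity is only $\Theta(\epsilon^{-2}+b)$. These bounds allow a small error in the uncorrupted gradients. Without that error, the lower bound on the ball persists for deterministic methods up to a logarithm. For Polyak-Łojasiewicz functions with condition number $\kappa$, the largest tolerable fraction of corrupted gradients is $\Theta(\kappa^{-1/2})$.

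## 1. Introduction

The guarantee of GD on nonconvex functions rests on the fact that every step lowers a bounded objective. GD never checks this decrease, and with correct gradients it does not need to: function values do not improve its dimension-free complexity [5]. We show that a small fraction of corrupted gradients makes function values exponentially useful.

Chang et al. [7] introduced the Adv-GD framework, in which an adversary distributes a corruption budget freely over the iterations. They proved upper bounds for GD under the Polyak-Łojasiewicz (PL) condition, and asked for lower bounds and for the optimal corruption. Their analysis charges each corruption by its norm, so one very large error exhausts the budget. We charge one unit for each corrupted reply, whatever its size, and call such a reply a *lie*. For this measure we answer both questions up to constants, over all optimizers and for general smooth nonconvex functions. Our contributions are the following:

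- We determine the number of additional queries that each lie costs, in terms of the smoothness, the accuracy, the size of the domain and the precision of any available function values. (see Theorems 5 and 6)
- We prove an exponential separation. With a small constant fraction of lies, a method that reads function values keeps the complexity of GD, while every method that reads only gradients needs exponentially many queries. (see Theorems 6 and 8)
- We show that every Lipschitz vector field equals the gradient of a smooth function on most of any given finite set, with a bound independent of the dimension. This lets the adversary turn minimization into the search for a Brouwer fixed point. (see Proposition 9)
- We find the fraction of lies at which PL optimization passes from linear convergence to no convergence. (see Theorem 10)

### 1.1. Motivation

A hardware fault or an intercepted message can change a gradient by an arbitrary amount, and such events may come in bursts. Repeating every query $2b+1$ times defeats $b$ lies, but it multiplies the cost of optimization by $b$. One would like the cost to grow by $\mathcal O(b)$ instead. Common defenses, such as clipping, momentum and medians, process gradients only. Our results show that no defense of this kind achieves that goal on nonconvex functions, and that reporting the loss with each gradient does.

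### 1.2. Related Work

For convex objectives, [12] gives upper and lower bounds under an $l^2$ budget, and [14, 19] analyze methods that tolerate a given number of arbitrary outliers. Results for nonconvex objectives, such as [2, 10], assume that most of the machines or samples used at *each* iteration are honest. Methods based on probabilistic models [4, 6] tolerate arbitrary gradient errors at random times, and use function values to accept or reject steps. For lies at adversarial times, we know of no earlier nonconvex lower bound beyond the sum of $b$ and the corruption-free complexity.

Without corruption, the optimal complexities are given in [5] for stationary points and in [21] for PL functions. The work of [8] shows that function values can help in one dimension. Its idea of reporting a constant slope for a periodic function underlies our lower bounds on the whole space. That idea fails on a ball, where a constant slope leads to a stationary point on the boundary.

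For the ball we use a hard instance of the Brouwer problem. Such instances are due to [13], and to [18] in the Euclidean norm; see also [3]. We include a short construction because we need its particular structure. Brouwer instances give exponential lower bounds for min-max optimization [9], in contrast with minimization. Lies remove this contrast. Proposition 9 is a finite, quantitative counterpart of Alberti's Lusin-type theorem for gradients [1], and its proof combines the random partitions of [16] with the extension theorem of [20].

Our algorithm uses backtracking, as in searching with lies [11, 17], and clipping around a reference vector, as in [15].

## 2. Nonconvex Optimization with Adversarial Corruptions

The domain is $\mathcal X=\{\mathbf x\in\mathbb R^d:\|\mathbf x\|\le R\}$, where $R\in(0,\infty]$. We write $\Pi$ for the projection onto $\mathcal X$, and set $\mathbf x_0=\mathbf 0$, $\mathbf g=\nabla f$ and $f^*=\inf_{\mathcal X}f$. At iteration $k=1,\dots,n$, the optimizer queries a point $\mathbf x_k\in\mathcal X$ and receives a reply $(\tilde f_k,\tilde{\mathbf g}_k)\in\mathbb R\times\mathbb R^d$. It then outputs $\hat{\mathbf x}\in\mathcal X$. The optimizer knows all parameters, has unlimited computation, and may be randomized.

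**Corruption Measure:** Fix precisions $\tau\ge0$ and $\nu\in[0,\infty]$. A reply is *honest* if

$$\|\tilde{\mathbf g}_k-\mathbf g(\mathbf x_k)\|\le\tau\quad\text{and}\quad|\tilde f_k-f(\mathbf x_k)|\le\nu .$$

Any other reply is a lie. The choice $\nu=\infty$ describes an optimizer that sees only gradients. The choice $\tau=0$ makes honest gradients exact.

**Budget Constraint:** The adversary may place its lies at any iterations.

**Definition 1** *An adversary is admissible for the budget $b$ if it never tells more than $b$ lies.*

**Game Theoretic Interpretation:** The optimizer is fixed first. The adversary then selects $f$ and answers the queries. It knows the past, but not the future random choices of the optimizer.

**Definition 2 (Smoothness)** *A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. The class $\mathcal F(\beta,\Delta)$ consists of the $\beta$-smooth functions on $\mathcal X$ with $f(\mathbf x_0)-f^*\le\Delta$.*

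**Definition 3 (Stationarity)** *Let $G(\mathbf x,\mathbf v)=\beta\|\mathbf x-\Pi(\mathbf x-\mathbf v/\beta)\|$. A point $\mathbf x$ is $\epsilon$-stationary if $G(\mathbf x,\mathbf g(\mathbf x))\le\epsilon$.*

The function $G$ is $1$-Lipschitz in $\mathbf v$, and it equals $\|\mathbf v\|$ whenever $\mathbf x-\mathbf v/\beta\in\mathcal X$.

**Definition 4 (PL Condition)** *The class $\mathcal F^\alpha_{\rm PL}$ consists of the functions with $\|\mathbf g(\mathbf x)\|^2\ge\alpha(f(\mathbf x)-f^*)$ on $\mathcal X$.*

**Performance Measure:** Let $N_d$ be the least number of queries with which some optimizer outputs an $\epsilon$-stationary point with probability at least $3/4$, for every $f\in\mathcal F(\beta,\Delta)$ and every admissible adversary.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $b$ | Number of lies | $Q$ | $\beta R/\epsilon$ |
| $\tau,\nu$ | Precisions of honest replies | $\kappa$ | $\beta/\alpha$ |
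| $\wedge,\vee$ | Minimum, maximum | $a^+$ | $a\vee0$ |
| $c$ | Small absolute constants | $C$ | Large absolute constants |

Table 1: Notations

## 3. Minimax Complexity Bounds under Adversarial Corruption

Our main result is that the price of one lie, measured in queries, is

$$\boxed{P=1+\frac{\sqrt{\beta\Lambda}}{\epsilon},\qquad\text{where}\quad\Lambda=\nu\wedge\Delta\wedge\epsilon R.}$$

**Theorem 5 (Upper Bound)** Let $\tau\le\epsilon/100$. In every dimension,

$$N_d\le C\left(1+\frac{\beta\Delta}{\epsilon^2}+bP\right).$$

If $\tau=0$, the bound is attained by a deterministic optimizer that always succeeds.

**Theorem 6 (Lower Bound)** There is an absolute constant $C_0$ for which the following holds. Assume $\Delta\wedge\epsilon R\ge C_0\epsilon^2/\beta$, and consider a randomized optimizer with $1\le n\le c\,bP$ queries. Suppose that either

- $R=\infty$, with any $d\ge1$ and any $\tau\ge0$; or
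- $R<\infty$, $\tau\ge\epsilon/100$ and $n\le ce^{cd}$.

Then there are $f\in\mathcal F(\beta,\Delta)$ and an admissible adversary for which, with probability at least $1/2$, the output is not $\epsilon$-stationary.

Proofs are provided in Appendix A. Together with the corruption-free bound of [5], the two theorems determine the dimension-free complexity.

**Corollary 7 (Minimax Complexity)** Let $\tau=\epsilon/100$ and $C\epsilon^2/\beta\le\Delta\le\beta R^2$. Then

$$\boxed{\sup_dN_d=\Theta\left(\frac{\beta\Delta}{\epsilon^2}+bP\right).}$$

In particular, one lie costs

- $\Theta(1)$ queries when $\nu\le\epsilon^2/\beta$;
- $\Theta(\sqrt{\beta R/\epsilon})$ queries with gradients only, on a ball with $R\le\Delta/\epsilon$;
- $\Theta(\sqrt{\beta\Delta}/\epsilon)$ queries with gradients only, on $\mathbb R^d$.

Consider a ball with $\Delta=\beta R^2$, and let a fraction $\rho$ of the replies be lies. With accurate function values, $\mathcal O(Q^2)$ queries suffice for every $\rho\le c$. With gradients only, they suffice for $\rho\le c/\sqrt Q$, while $\rho\ge C/\sqrt Q$ forces more than $ce^{cd}$ queries. The next theorem shows that the exponential cost remains when honest gradients are exact.

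**Theorem 8 (Exact Gradients)** Let $\tau=0$, $\nu=\infty$, $R<\infty$, $\Delta=\beta R^2$ and $0<\rho\le1/8$. Let $n\ge1$ be the least number of queries with which a deterministic optimizer always finds an $\epsilon$-stationary point under the budget $b=\lfloor\rho n\rfloor$. Then

$$c\exp\left(c\,\big(d\wedge\rho\sqrt Q\big)\right)\le n\le8(1+6Q)^d+8 .$$

Thus, in high dimension, the largest fraction tolerable deterministically with polynomially many queries lies between orders $1/\sqrt Q$ and $\log Q/\sqrt Q$. The lower bound rests on the following fact, in which $\mathbf v$ need not be conservative.

**Proposition 9** *Let $X\subset\mathbb R^d$ be finite, let $\mathbf v:X\to\mathbb R^d$ be $\lambda$-Lipschitz, and let $0<\theta\le1/8$. There is a random $(750\lambda/\theta^2)$-smooth function $f$ on $\mathbb R^d$ such that*

$$\Pr[\nabla f(\mathbf x)\ne\mathbf v(\mathbf x)]\le16\,\theta\log|X|\qquad\text{for every }\mathbf x\in X .$$

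Finally, we return to the PL condition studied in [7].

**Theorem 10 (PL Functions)** Let $R=\infty$, $\tau=0$, $\nu=\infty$, $d\ge2$ and $\kappa\ge C$. Consider the class $\mathcal F(\beta,\Delta)\cap\mathcal F^\alpha_{\rm PL}$.

- If $b\le cn/\sqrt\kappa$, a deterministic optimizer guarantees $f(\hat{\mathbf x})-f^*\le4\Delta e^{-cn/\kappa}$.
- If $b\ge Cn/\sqrt\kappa$, then for every randomized optimizer there are an objective and an admissible adversary such that $f(\hat{\mathbf x})-f^*\ge\Delta/3$ with probability at least $1/2$, however large $n$ is.

**Remark 11** *The price $P$ is a ratio of two lengths. Descending a height $\Lambda$ at slope $\epsilon$ takes a distance $\Lambda/\epsilon$, but a smooth function can climb back within a distance of order $\sqrt{\Lambda/\beta}$. The optimal adversary lies only on these short climbs. The height it can hide is limited by $\Delta$ and by $\nu$. On a ball it is also limited by $\epsilon R$, because the optimizer can estimate $f$ by integrating gradients along a radius.*

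**Remark 12** *For randomized optimizers, exponential hardness holds at every positive precision. If $0<\tau\le\epsilon/100$, $\nu=\infty$, $\Delta=\beta R^2$ and $Cd\log(1+2\beta R/\tau)/\sqrt Q\le b/n\le1$, then more than $ce^{cd}$ queries are needed. (see Section A.4)*

## 4. Conclusion

We determined the cost of arbitrarily corrupted gradients in smooth nonconvex optimization and under the PL condition. Methods that read only gradients remain efficient only under a vanishing fraction of lies. Function values restore a constant tolerable fraction, even when the adversary corrupts them too.

Two questions remain on the ball when $\tau$ is exactly zero: whether the logarithmic gap after Theorem 8 can be closed, and whether randomization helps. It would also be interesting to determine the price of a lie when honest replies carry large stochastic noise.

## Appendix A. Proofs and Details of the Analysis

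### A.1. Proof of Theorem 5 (The Algorithm)

Fix an integer $m\ge1$, and set

$$h=\frac{\epsilon}{10\beta},\qquad U=\frac{m^2\epsilon^2}{\beta},\qquad B=\left\lfloor\frac b{m+1}\right\rfloor .$$

The optimizer works in rounds. A round is *good* if it contains at most $m$ lies, so at most $B$ rounds are not good. The accuracy claims for the following three procedures refer to good rounds. Their query counts hold in every round.

**Vote:** Query a point $2m+1$ times. Return a reported gradient that has at least $m+1$ of the reported gradients within distance $2\tau$, or any vector if there is none. Every honest reply qualifies, and every qualifying reply is within $2\tau$ of an honest one. The error is therefore at most $3\tau$. The median of the reported values has error at most $\nu$.

**Walk:** Let $\mathbf z_0,\dots,\mathbf z_\ell$ be points, possibly chosen adaptively, with $\|\mathbf z_{i+1}-\mathbf z_i\|\le h$. Whenever $i$ is a multiple of $m$, take a vote at $\mathbf z_i$. At every $\mathbf z_i$ with $i<\ell$, make one further query. Let $\hat{\mathbf g}_i$ be the projection of its reported gradient onto the ball of radius $3\tau+\beta hm$ around the latest vote.

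This ball contains $\mathbf g(\mathbf z_i)$. The error of $\hat{\mathbf g}_i$ is thus at most $\tau$ for an honest reply, and at most $2(3\tau+\beta hm)\le\epsilon m/3$ for a lie. Hence the walk uses $\mathcal O(\ell+m)$ queries and satisfies

$$\sum_{i<\ell}\|\hat{\mathbf g}_i-\mathbf g(\mathbf z_i)\|\le\ell\tau+\frac{\epsilon m^2}3 .\tag{1}$$

**Descent:** This is a walk of $\ell=200m^2$ steps from a given point. If $G(\mathbf z_i,\hat{\mathbf g}_i)\le\epsilon/2$, take an additional vote $\mathbf a$ at $\mathbf z_i$.

- If $G(\mathbf z_i,\mathbf a)\le\epsilon/2+4\tau$, stop and return $\mathbf z_i$ as a *candidate*.
- Otherwise, count a false alarm and replace $\hat{\mathbf g}_i$ by $\mathbf a$. Abort after $m+1$ false alarms.

If the descent continues, then $G(\mathbf z_i,\hat{\mathbf g}_i)>\epsilon/2$. Obtain $\mathbf z_{i+1}$ by moving a distance $h$ from $\mathbf z_i$ toward $\mathbf p_i=\Pi(\mathbf z_i-\hat{\mathbf g}_i/\beta)$. This point is feasible because $\|\mathbf p_i-\mathbf z_i\|>h$.

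**Lemma 13** *A descent uses $\mathcal O(m^2)$ queries. In a good round, it either returns an $\epsilon$-stationary candidate, or completes its steps and lowers $f$ by at least $8U$.*

*Proof.* There are at most $m+1$ additional votes, which gives the query count. In a good round an honest reply cannot cause a false alarm, since then $\|\hat{\mathbf g}_i-\mathbf a\|\le4\tau$. So the descent does not abort, and (1) remains true after the replacements. A candidate satisfies $G(\mathbf z_i,\mathbf g(\mathbf z_i))\le\epsilon/2+7\tau\le\epsilon$.

The projection inequality gives $\langle\hat{\mathbf g}_i,\mathbf p_i-\mathbf z_i\rangle\le-\beta\|\mathbf p_i-\mathbf z_i\|^2$. By smoothness,

$$f(\mathbf z_{i+1})\le f(\mathbf z_i)-\frac{h\epsilon}2+h\|\hat{\mathbf g}_i-\mathbf g(\mathbf z_i)\|+\frac{h\epsilon}{20}.$$

Sum over $i$, and use (1) and $h\epsilon m^2=U/10$. The decrease is at least $(200\cdot0.44-1/3)U/10\ge8U$. ∎

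The rounds are organized with a stack, which is initially empty.

**Lemma 14** *Suppose that each stack entry is either valid or invalid, and that the stack never holds more than $J$ valid entries. Suppose that a round performs at most one of three actions: popping, pushing, or recording a point. Suppose that every good round pops an invalid entry, pushes a valid entry, or records an $\epsilon$-stationary point.*

*After $M=J+5B+1$ rounds, a uniformly random record is $\epsilon$-stationary with probability at least $3/4$. If $\tau=0$, such a record can be found deterministically with $\mathcal O(b+mM)$ further queries.*

*Proof.* Consider the number of valid entries minus the number of invalid entries. It starts at $0$ and never exceeds $J$. A good round that does not record raises it by one, and a round that is not good lowers it by at most one. So at most $J+B$ good rounds do not record. It follows that at least $3B+1$ records are $\epsilon$-stationary, and at most $B$ are not.

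For $\tau=0$, call a reply at $\mathbf x$ positive if $G(\mathbf x,\tilde{\mathbf g})\le\epsilon$, and negative otherwise. Query each record in turn. Output it after $b+1$ positive replies, and discard it when the negative replies outnumber the positive ones by $m+1$.

An output has an honest positive reply, so it is $\epsilon$-stationary. A record discarded after $j$ positive replies uses $2j+m+1$ queries and at least $j$ lies. If it is $\epsilon$-stationary, it uses at least $m+1$ lies. Thus at most $B$ stationary records are discarded, and the procedure outputs a point within $\mathcal O(b+mM)$ queries. ∎

Now take $m=\lceil P\rceil$, so that $U\ge\Lambda$.

If $\Lambda=\Delta$, let every round be a descent from $\mathbf x_0$ that records its candidate, if any. A decrease of $8U$ is impossible, so Lemma 14 applies with $J=0$.

In the other two cases, a good round can estimate $F(\mathbf x)=f(\mathbf x)-f(\mathbf x_0)$ within $2U$ using $\mathcal O(m^2)$ queries:

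- If $\Lambda=\nu$, subtract the median values of votes at $\mathbf x$ and $\mathbf x_0$.
- If $\Lambda=\epsilon R$, walk from $\mathbf x_0$ to $\mathbf x$ in $\ell=10m^2$ equal steps. These have length at most $h$, since $m^2\ge\beta R/\epsilon$. Use the estimate $\sum_i\langle\hat{\mathbf g}_i,\mathbf z_{i+1}-\mathbf z_i\rangle$. By (1), its error is at most $h(\ell\tau+\epsilon m^2/3)+\ell\beta h^2/2\le U$.

Call the $j$-th stack entry $\mathbf x$ valid if $F(\mathbf x)\le-jU$. There are at most $J=\lfloor\Delta/U\rfloor$ valid entries. Let $\mathbf x$ be the top entry and $j$ its position, with $\mathbf x=\mathbf x_0$ and $j=0$ for the empty stack. A round proceeds as follows.

1. If $j\ge1$, estimate $F(\mathbf x)$. If the estimate exceeds $-jU+2U$, pop and end the round.
2. Run a descent from $\mathbf x$. Record its candidate if it returns one, and push its endpoint if it completes its steps.

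A good round pops only invalid entries. Any point it pushes has $F\le-jU+4U-8U$, and so is valid. Lemma 14 therefore applies.

The total number of queries is $\mathcal O(m^2(J+B+1)+b)$. We have $m^2J\le\beta\Delta/\epsilon^2$ and $m^2B\le bm$. Also $m^2=\mathcal O(1+\beta\Delta/\epsilon^2)$, because $\Lambda\le\Delta$. This proves the theorem. ∎

### A.2. A Lipschitz Map Whose Fixed Points Are Hard to Find

Let $\mathcal C$ be the set of nonnegative sequences $\mathbf z=(z_1,z_2,\dots)$ supported on at most two consecutive indices. For $s\ge1$, let $\Gamma(s)$ be the piecewise linear path with $\Gamma(j)=\mathbf e_j$ at the integers. Every nonzero $\mathbf z\in\mathcal C$ is uniquely of the form $r\Gamma(s)$, where $r=\|\mathbf z\|_1$.

Write $[t]=(t\wedge1)^+$. Define $W(\mathbf 0)=\mathbf e_1$ and $W(r\Gamma(s))=\bar r\,\Gamma(\bar s)$, where

$$\bar r=1-[s-2]\,(1-|5r-2|)^+,\qquad
\bar s=\begin{cases}1,&r\le2/5,\\ 1\vee\big(s-2+4[5r-3]\big),&r>2/5.\end{cases}$$

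**Lemma 15** *The map $W:\mathcal C\to\mathcal C$ is $C$-Lipschitz in the $l^1$ norm. For every $\mathbf z\in\mathcal C$, we have $\|W(\mathbf z)\|_1\le1$ and $\|W(\mathbf z)-\mathbf z\|_1\ge1/5$.*

*Proof.* The map is constant for $r\le1/5$. It is continuous at $r=2/5$: both formulas give $\bar s=1$ if $s\le3$, and $\bar r=0$ if $s\ge3$. On the quadrant with support $\{j,j+1\}$ we have $s=j+z_{j+1}/r$, which is $5$-Lipschitz for $r\ge1/5$. So $W$ is Lipschitz on each quadrant, uniformly in $j$.

Any $\mathbf z,\mathbf z'\in\mathcal C$ are joined, through their coordinatewise minimum, by two segments of total length $\|\mathbf z-\mathbf z'\|_1$. Each segment lies in a quadrant. This gives the Lipschitz bound. The bound $\|W(\mathbf z)\|_1\le1$ follows from $0\le\bar r\le1$.

For the displacement, there are three cases.

- If $r\ge4/5$, then $\bar s=s+2$. So $W(\mathbf z)$ and $\mathbf z$ have disjoint supports, and their distance is at least $r$.
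- If $1/5<r<3/5$ and $s>2$, then $\bar s\le1\vee(s-2)$. The supports are again disjoint.
- In all remaining cases, $\bar r=1$ and $r\le4/5$. ∎

For a finitely supported nonnegative sequence $\mathbf y$, set

$$T(\mathbf y)_j=\Big(y_j-\max_{|i-i'|\ge2}(y_i\wedge y_{i'})\Big)^+ .$$

Two coordinates at distance at least $2$ cannot both remain positive, so $T(\mathbf y)\in\mathcal C$. The map $T$ fixes $\mathcal C$ and is $2$-Lipschitz in the $l^\infty$ norm.

Let $\delta=1/200$, and let $\mathbf u_1,\dots,\mathbf u_{2n+2}\in\mathbb R^d$ be unit vectors. Put $y_j(\mathbf x)=(\langle\mathbf u_j,\mathbf x\rangle-\delta)^+$ for $j\le2n$, and $y_j(\mathbf x)=0$ for $j>2n$. For nonnegative $\mathbf y$ supported on $\{1,\dots,2n\}$, define

$$\Psi(\mathbf y)=\sum_jW(T(\mathbf y))_j\,\mathbf u_j,\qquad\mathbf w(\mathbf x)=\Psi(\mathbf y(\mathbf x)).$$

A difference of two elements of $\mathcal C$ has at most four nonzero coordinates. Therefore

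$$\|\Psi(\mathbf y)\|\le1,\qquad\|\Psi(\mathbf y)-\Psi(\mathbf y')\|\le C\|\mathbf y-\mathbf y'\|_\infty .\tag{2}$$

In particular, $\mathbf w$ is a $C$-Lipschitz map of the unit ball into itself.

**Lemma 16** *Let $1\le n\le ce^{cd}$. Consider a randomized algorithm that evaluates $\mathbf w$ at $n$ points of the unit ball and outputs a point $\hat{\mathbf x}$ of the ball. There are unit vectors with*

$$|\langle\mathbf u_i,\mathbf u_j\rangle|\le\delta^2/8\qquad(i\ne j)\tag{3}$$

*for which $\|\hat{\mathbf x}-\mathbf w(\hat{\mathbf x})\|>\delta$ with probability at least $9/10$.*

*Proof.* We use the standard argument with hidden random directions, as in [5]. Draw the $\mathbf u_j$ independently and uniformly from the sphere. Consider the modified run in which the $k$-th reply is computed with $y_j$ set to zero for $j>2k-2$. That reply involves only $\mathbf u_1,\dots,\mathbf u_{2k}$. Writing $\mathbf x_{n+1}=\hat{\mathbf x}$, each $\mathbf x_k$ is thus independent of the $\mathbf u_j$ with $j>2k-2$.

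For a fixed $\mathbf x$ in the ball, $\Pr[\langle\mathbf u_j,\mathbf x\rangle>t]\le e^{-dt^2/2}$. By a union bound, with probability at least $9/10$, condition (3) holds and

$$\langle\mathbf u_j,\mathbf x_k\rangle\le\delta\qquad\text{for all }k\le n+1\text{ and }j>2k-2 .$$

On this event the modified run is the true run.

Suppose also that $\|\hat{\mathbf x}-\mathbf w(\hat{\mathbf x})\|\le\delta$. Let $\mathbf z=T(\mathbf y(\hat{\mathbf x}))$ and $\mathbf a=W(\mathbf z)$. By (3), $|\langle\mathbf u_j,\hat{\mathbf x}\rangle-a_j|\le2\delta$ for all $j\le 2n+2$. Hence $\|\mathbf y(\hat{\mathbf x})-\mathbf a\|_\infty\le3\delta$, where for $j>2n$ we use $\langle\mathbf u_j,\hat{\mathbf x}\rangle\le\delta$. Since $T(\mathbf a)=\mathbf a$, we get $\|\mathbf z-\mathbf a\|_1\le24\delta<1/5$. This contradicts Lemma 15. Averaging gives a fixed choice of the vectors. ∎

### A.3. Proofs of Theorem 6 and Corollary 7

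The adversary answers according to a fixed vector field, and the objective is drawn at random.

**Lemma 17** *Fix a vector field $\mathbf v$. Let $f$ be a random objective and $E\subseteq\mathcal X$ a random set, both independent of the optimizer's randomness. Suppose that the reply $(0,\mathbf v(\mathbf x))$ is honest for all $\mathbf x\in E$, and that $\Pr[\mathbf x\notin E]\le\pi$ for each fixed $\mathbf x$. Then there is an admissible adversary for which, with probability at least $1-\pi-\pi n/b$, all replies are $(0,\mathbf v(\mathbf x_k))$ and $\hat{\mathbf x}\in E$.*

*Proof.* The run with replies $(0,\mathbf v(\mathbf x_k))$ is independent of $(f,E)$. Its output misses $E$ with probability at most $\pi$. By Markov's inequality, it contains more than $b$ lies with probability at most $\pi n/b$. The adversary gives these replies until the next one would exceed the budget, and is honest from then on. ∎

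Fix a $C^\infty$ nondecreasing function $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For small $\theta>0$, let $S$ be the $1$-periodic function with $S(s)=s-\varphi(s/\theta)$ on $[0,1]$. Then

$$|S|\le1,\qquad|S'|\le C/\theta,\qquad|S''|\le C/\theta^2,\qquad S'=1\ \text{ outside }[0,\theta]+\mathbb Z .$$

Assume first that $\Lambda\ge C_0\epsilon^2/\beta$. Set

$$\theta=\epsilon\sqrt{\frac{C_1}{\beta\Lambda}},$$

where $C_1$ is an absolute constant bounding the Hessian estimates below. We choose $C_0$ much larger than $C_1$. Then $\theta$ is as small as we need, and $\theta\le C/P$. Let $\omega,\omega'$ be independent and uniform on $(0,1)$.

**The Whole Space:** Take

$$f(\mathbf x)=\frac\Lambda2S\left(\omega'+\frac{4\epsilon x_1}\Lambda\right),\qquad\mathbf v=2\epsilon\,\mathbf e_1 .$$

The Hessian has norm at most $C_1\epsilon^2/(\Lambda\theta^2)=\beta$, and $|f|\le\Lambda/2$. So $f\in\mathcal F(\beta,\Delta)$, and the reported value $0$ is within $\nu$ of the truth. At each fixed point, $\mathbf g=\mathbf v$ with probability at least $1-\theta$. Such a point is not $\epsilon$-stationary. Lemma 17 gives failure probability at least $1/2$ when $n\le cbP$.

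**The Ball:** Replacing $f(\mathbf x)$ by $f(R\mathbf x)$ multiplies $\beta$ by $R^2$, and $\epsilon$ and $\tau$ by $R$. We may thus assume $R=1$. Then $\Lambda\le\epsilon$ and $400\epsilon\le\beta$. Let

$$\mathbf v(\mathbf x)=400\epsilon\,(\mathbf x-\mathbf w(\mathbf x)),\tag{4}$$

with the vectors $\mathbf u_j$ given by Lemma 16 for the optimizer that receives the replies $(0,\mathbf v(\mathbf x_k))$. The point $\mathbf x-\mathbf v(\mathbf x)/\beta$ is a convex combination of $\mathbf x$ and $\mathbf w(\mathbf x)$, so it lies in the ball. With probability at least $9/10$, therefore,

$$G(\hat{\mathbf x},\mathbf v(\hat{\mathbf x}))=\|\mathbf v(\hat{\mathbf x})\|>2\epsilon .\tag{5}$$

If $\mathbf w$ were locally constant, $\mathbf v$ would locally be a gradient. We make it so by rounding. Let $\eta>0$ be a small absolute constant, and define

$$q(t)=\eta\left\lceil\frac{t-\delta}\eta-\omega\right\rceil^+ .$$

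This step function vanishes for $t\le\delta$ and satisfies $|q(t)-(t-\delta)^+|\le\eta$. Its jumps lie in $\delta+\eta(\omega+\mathbb Z)$. For $\mathbf t\in\mathbb R^{2n}$, put $\mathbf p(\mathbf t)=\Psi(q(t_1),\dots,q(t_{2n}))$. Let $\mathbf t(\mathbf x)=(\langle\mathbf u_j,\mathbf x\rangle)_{j\le2n}$.

Let $\boldsymbol\zeta$ have independent coordinates with a fixed smooth density $\psi$ supported on $[-1,1]$. The objective is

$$f(\mathbf x)=\mathbb E_{\boldsymbol\zeta}\,H\big(\mathbf x,\mathbf p(\mathbf t(\mathbf x)+\theta\boldsymbol\zeta)\big),\qquad H(\mathbf x,\mathbf p)=\frac\Lambda2S\left(\omega'+\frac{400\epsilon}\Lambda\|\mathbf x-\mathbf p\|^2\right).$$

Again $|f|\le\Lambda/2$, which gives the conditions involving $\Delta$ and $\nu$.

*Smoothness.* Fix $\mathbf x$ in the ball, and let $I=\{j\le 2n:\langle\mathbf u_j,\mathbf x\rangle>\delta/2\}$. By (3),

$$\frac{|I|^2\delta^2}4\le\Big\|\sum_{j\in I}\mathbf u_j\Big\|^2\le|I|+\frac{|I|^2\delta^2}8,$$

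so $|I|\le8/\delta^2$. Take $\theta\le\delta/4$. For $\|\mathbf x'-\mathbf x\|\le\delta/4$, all coordinates outside $I$ are rounded to zero. Setting those coordinates of $\mathbf t$ to zero, we have

$$f(\mathbf x')=\int_{\mathbb R^I}H(\mathbf x',\mathbf p(\mathbf t))\prod_{j\in I}\frac1\theta\,\psi\left(\frac{t_j-\langle\mathbf u_j,\mathbf x'\rangle}\theta\right)d\mathbf t .$$

Since $\Lambda\le\epsilon$, the function $H$ satisfies

$$|H|\le\Lambda,\qquad\|\nabla_{\mathbf x}H\|\le\frac{C\epsilon}\theta,\qquad\|\nabla^2_{\mathbf x}H\|\le\frac{C\epsilon^2}{\Lambda\theta^2}.$$

The product has a bounded number of factors, so the norms of its first two derivatives in $\mathbf x'$ have integrals at most $C/\theta$ and $C/\theta^2$. Differentiating under the integral gives

$$\|\nabla^2f(\mathbf x)\|\le C\left(\frac{\epsilon^2}{\Lambda\theta^2}+\frac\epsilon{\theta^2}+\frac\Lambda{\theta^2}\right)\le\frac{C_1\epsilon^2}{\Lambda\theta^2}=\beta .$$

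*Agreement with $\mathbf v$.* With probability at least $1-2|I|\theta/\eta$ over $\omega$, no jump of $q$ is within $\theta$ of any $\langle\mathbf u_j,\mathbf x\rangle$ with $j\in I$. Then $f=H(\cdot,\mathbf p(\mathbf t(\mathbf x)))$ in a neighborhood of $\mathbf x$. Given $\omega$, the derivative $S'$ equals $1$ at the corresponding argument with probability at least $1-\theta$ over $\omega'$. When both events occur, (2) gives

$$\|\mathbf g(\mathbf x)-\mathbf v(\mathbf x)\|=400\epsilon\,\|\mathbf p(\mathbf t(\mathbf x))-\mathbf w(\mathbf x)\|\le C\epsilon\eta\le\frac\epsilon{100},$$

by the choice of $\eta$.

Apply Lemma 17 with $E=\{\mathbf x:\|\mathbf g(\mathbf x)-\mathbf v(\mathbf x)\|\le\epsilon/100\}$ and $\pi=C\theta$. An output in $E$ that satisfies (5) is not $\epsilon$-stationary. The failure probability is thus at least $9/10-C\theta-C\theta n/b\ge1/2$. In both constructions, averaging gives a fixed $f$.

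It remains to treat $\Lambda<C_0\epsilon^2/\beta$. Here $P$ is bounded, so $n\le b$ for small $c$, and every reply may be a lie. Use the same constructions with $C_0\epsilon^2/\beta$ in place of $\Lambda$. Only the inequality $\Lambda\le\nu$ is lost, and it was used only to count lies. This proves Theorem 6. ∎

**Proof of Corollary 7:** The hypotheses imply $\Delta\wedge\epsilon R\ge C_0\epsilon^2/\beta$. Theorems 5 and 6 give the upper bound and the lower bound $cbP$.

By [5, Theorem 2], in sufficiently high dimension, a randomized method with exact values and gradients needs $c\beta\Delta/\epsilon^2$ queries to find a point with $\|\mathbf g\|\le\epsilon$ with probability $1/2$. Before rescaling, the hard functions there are $\|\mathbf x\|^2/10$ plus a term whose gradient has norm $\mathcal O(\sqrt{\beta\Delta}/\epsilon)$. After rescaling, the map $\mathbf x\mapsto\mathbf x-\mathbf g(\mathbf x)/\beta$ therefore preserves every centered ball of radius at least $C\sqrt{\Delta/\beta}$. On such a ball, $G(\mathbf x,\mathbf g(\mathbf x))=\|\mathbf g(\mathbf x)\|$. Since $\Delta\le\beta R^2$, applying that theorem with $c\Delta$ in place of $\Delta$ gives the remaining term. ∎

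### A.4. Proofs of Proposition 9 and Theorem 8

We use two published results.

**Random Partitions [16, Lemma 3.1]:** Let $X$ be a finite metric space with closed balls $\mathcal B(\mathbf x,t)$, and let $D>0$. There is a random partition of $X$ into cells of diameter at most $D$ such that, for every $\mathbf x$ and $0<t\le D/8$,

$$\Pr[\mathcal B(\mathbf x,t)\text{ lies in one cell}]\ge\left(\frac{|\mathcal B(\mathbf x,D/8)|}{|\mathcal B(\mathbf x,D)|}\right)^{16t/D}.$$

**Smooth Extension [20]:** Let $E\subset\mathbb R^d$ be finite. Suppose that $\phi:E\to\mathbb R$ and $\mathbf v:E\to\mathbb R^d$ satisfy, for all $\mathbf x,\mathbf x'\in E$,

$$\phi(\mathbf x')-\phi(\mathbf x)-\tfrac12\langle\mathbf v(\mathbf x)+\mathbf v(\mathbf x'),\mathbf x'-\mathbf x\rangle\le\tfrac L4\|\mathbf x'-\mathbf x\|^2-\tfrac1{4L}\|\mathbf v(\mathbf x')-\mathbf v(\mathbf x)\|^2 .\tag{6}$$

Then some $L$-smooth function on $\mathbb R^d$ has values $\phi$ and gradients $\mathbf v$ on $E$.

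**Proof of Proposition 9:** Assume $|X|\ge2$. Let $D_i=8^{-i}\operatorname{diam}X$, and choose $K$ so that $D_K$ is smaller than every distance between distinct points of $X$. For $i=1,\dots,K$, draw a random partition with $D=D_i$. The level-$i$ cells are those of the common refinement of the first $i$ partitions. Level $0$ has the single cell $X$, and level $K$ consists of singletons.

Let $E$ be the set of $\mathbf x$ such that, for every $i$, the ball $\mathcal B(\mathbf x,\theta D_i)$ lies in one cell of the $i$-th partition. Using $1-e^{-t}\le t$ and a union bound,

$$\Pr[\mathbf x\notin E]\le16\theta\sum_{i=1}^K\log\frac{|\mathcal B(\mathbf x,D_i)|}{|\mathcal B(\mathbf x,D_{i+1})|}\le16\theta\log|X| .$$

Choose a representative in each cell, and let $\mathbf c_i(\mathbf x)$ represent the level-$i$ cell of $\mathbf x$. We define function values by summing $\mathbf v$ along the chain of representatives:

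$$\phi(\mathbf x)=\sum_{j=0}^{K-1}\langle\mathbf v(\mathbf c_j(\mathbf x)),\,\mathbf c_{j+1}(\mathbf x)-\mathbf c_j(\mathbf x)\rangle .$$

Let $\mathbf x\ne\mathbf x'$ be in $E$, and let $i$ be the last level at which they share a cell. The next partition separates them, so $\|\mathbf x-\mathbf x'\|>\theta D_i/8$.

The terms with $j<i$ cancel in $\phi(\mathbf x')-\phi(\mathbf x)$. For $j\ge i$, both chains stay in the shared cell, where $\mathbf v$ is within $\lambda D_i$ of $\mathbf v(\mathbf x)$. Their $j$-th steps have length at most $D_j$. Hence, with $M=150\lambda/\theta^2$,

$$|\phi(\mathbf x')-\phi(\mathbf x)-\langle\mathbf v(\mathbf x),\mathbf x'-\mathbf x\rangle|\le2\lambda D_i\sum_{j\ge i}D_j\le\tfrac{16}7\lambda D_i^2\le M\|\mathbf x-\mathbf x'\|^2 .$$

Average this bound with the one obtained by exchanging $\mathbf x$ and $\mathbf x'$. The left side of (6) is then at most $M\|\mathbf x-\mathbf x'\|^2$. For $L=5M$, the right side is at least $(\frac54-\frac1{20})M\|\mathbf x-\mathbf x'\|^2$, because $\lambda\le M$. The extension theorem completes the proof. ∎

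**Lower Bound in Theorem 8:** Scale to $R=1$, and suppose that $n<c\exp(c(d\wedge\rho\sqrt Q))$. The field (4) is $\lambda$-Lipschitz and bounded by $\lambda$, where $\lambda=C\epsilon$. Let $\theta=\sqrt{3000\lambda/\beta}$, which is of order $Q^{-1/2}$. For small $c$,

$$16\theta\log(n+1)\le\rho/3 .$$

In particular, $\theta\le1/8$ and $\lambda\le\beta/4$.

Run the optimizer on the replies $(0,\mathbf v(\mathbf x_k))$, with the vectors of Lemma 16. The optimizer is deterministic, so (5) holds. Apply Proposition 9 to the set $X$ consisting of the queries and the output. We obtain a random $(\beta/4)$-smooth function $f$.

The event $\mathbf g(\hat{\mathbf x})\ne\mathbf v(\hat{\mathbf x})$ has probability at most $1/3$. By Markov's inequality, so does the event that more than $\rho n$ replies are lies. Fix an $f$ for which neither occurs. Then $\|\mathbf g\|\le\lambda+\beta/2\le\beta$ on the ball, so $f\in\mathcal F(\beta,\beta)$. The replies are admissible, and by (5) the output is not $\epsilon$-stationary. This is a contradiction. ∎

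For Remark 12, apply Proposition 9 with the same $\theta$ to a $(\tau/\beta)$-net of the unit ball, which has size at most $(1+2\beta/\tau)^d$. Both $\mathbf g$ and $\mathbf v$ are $(\beta/4)$-Lipschitz. They therefore differ by at most $\tau$ at any point whose nearest net point has $\mathbf g=\mathbf v$. If they agree at some net point, then $f\in\mathcal F(\beta,\beta)$ as above; otherwise replace $f$ by zero. Lemma 17 and (5) give the claim.

**Upper Bound in Theorem 8:** Let $\mathcal N$ be an $\epsilon/(3\beta)$-net of $\mathcal X$ with $|\mathcal N|\le(1+6Q)^d$. Query every point of $\mathcal N$, and store the reported gradients in a table $\mathbf a$. Then repeat the following step.

- If some pair satisfies $\|\mathbf a(\mathbf x)-\mathbf a(\mathbf x')\|>\beta\|\mathbf x-\mathbf x'\|$, query both points and overwrite their entries.
- Otherwise, Kirszbraun's theorem extends $\mathbf a$ to a $\beta$-Lipschitz field. By Brouwer's theorem, $\mathbf x\mapsto\Pi(\mathbf x-\mathbf a(\mathbf x)/\beta)$ has a fixed point. Since $\mathbf x\mapsto G(\mathbf x,\mathbf a(\mathbf x))$ is $3\beta$-Lipschitz, some $\mathbf x\in\mathcal N$ has $G(\mathbf x,\mathbf a(\mathbf x))\le\epsilon$. Query this point repeatedly. Output it once $b+1$ replies equal $\mathbf a(\mathbf x)$. If the differing replies first outnumber the equal ones, overwrite $\mathbf a(\mathbf x)$ with the last reply and end the step.

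An output has a correct entry, so it is $\epsilon$-stationary. The final step uses at most $2b+1$ queries.

Consider any other step. If it contains no lie, it uses at most two queries and corrects a wrong entry. Every wrong entry was written by a lie, so there are at most $b$ such steps. If it contains $\ell\ge1$ lies, it uses at most $2\ell+1\le3\ell$ queries. The total is at most $|\mathcal N|+7b+1$, which is at most $n$ for $n=8(|\mathcal N|+1)$. ∎

### A.5. Proof of Theorem 10

**Upper Bound:** Use the procedures of Section A.1 with $m=\lceil\sqrt\kappa\rceil$. Fix an integer $J\ge1$, and let $\epsilon_j=2^{-j}\sqrt{\alpha\Delta}$. Call the $j$-th stack entry valid if its gradient has norm at most $\epsilon_j$. By the PL condition, a valid entry has error at most $4^{-j}\Delta$. This error bound also holds for $\mathbf x_0$ with $j=0$.

If the stack has $j\ge1$ entries, a round takes a vote at the top entry, and pops it if the vote has norm above $\epsilon_j$. If nothing is popped, the round runs a descent with accuracy $\epsilon_{j+1}$ from the top entry, or from $\mathbf x_0$ if the stack is empty. A candidate is pushed if $j+1<J$, and recorded if $j+1=J$.

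In a good round, completing the descent would lower $f$ by at least $8m^2\epsilon_{j+1}^2/\beta\ge2\cdot4^{-j}\Delta$. This is impossible, so Lemma 13 yields an $\epsilon_{j+1}$-stationary candidate. Lemma 14, with accuracy $\epsilon_J$, gives error at most $4^{-J}\Delta$ within $C_2(\kappa J+b\sqrt\kappa)$ queries, for an absolute constant $C_2$. For $b\sqrt\kappa\le n/(2C_2)$, take $J=\lfloor n/(2C_2\kappa)\rfloor$, and output $\mathbf x_0$ if $J=0$.

**Lower Bound:** It suffices to take $d=2$, since $f$ can ignore further coordinates. The adversary reports

$$\mathbf v(\mathbf x)=(1,x_2).$$

As before, the objective is periodic in $x_1$. To preserve the PL condition, we tilt each climb toward a narrow trench of global minimizers.

Let $\theta\le1/4$, and let $s_0,t_0$ be independent and uniform on $[0,1]$. Write $s=x_1-s_0$ and $t=x_2-t_0$. Define two $1$-periodic functions by their values on $[0,1]$:

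$$\begin{aligned}A_1(s)&=8+s+6\varphi(s/\theta)-13\varphi(s/\theta-1)+6\varphi(s/\theta-2),\\ A_2(s)&=\varphi(s/\theta)-\varphi(s/\theta-2).\end{aligned}$$

Both are smooth, with $1\le A_1\le15$ and $0\le A_2\le1$. Let $V$ be even, with $V(0)=0$ and $V'(t)=2\varphi(2t/\theta)\varphi(3-t)$ for $t\ge0$. Then $0\le V\le6$. Let $\chi$ be a fixed smooth even function, nondecreasing on $[0,\infty)$, with $\chi(z)=z^2$ for $|z|\le1/2$ and $\chi(z)=1$ for $|z|\ge1$. Set

$$f(\mathbf x)=\chi(t/\theta)\,H(\mathbf x),\qquad H(\mathbf x)=\tfrac12x_2^2+A_1(s)+A_2(s)V(t).$$

We have $H\ge1$, $f^*=0$ and $f(\mathbf x_0)\le21$. Everywhere, $\|\nabla^2H\|\le C/\theta^2$. On the strip $|t|\le\theta$, where $\chi(t/\theta)$ varies, we also have $H\le C$ and $\|\nabla H\|\le C/\theta$. So $f$ is $(C_3/\theta^2)$-smooth for an absolute constant $C_3$.

Two inequalities will give the PL condition:

- If $s\notin[\theta,2\theta]+\mathbb Z$, then $\partial_sH\ge1$, because $0\le V\le6$.
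- If $s\in[\theta,2\theta]+\mathbb Z$ and $|t|\ge\theta/2$, then $A_2(s)=1$ and $\operatorname{sgn}(t)\,\partial_tH\ge|t|-1+V'(|t|)\ge1$.

We now check three regions.

1. If $|t|\le\theta/2$, put $z=t/\theta$. Here $|\partial_tH|\le4$, so $|\partial_tf|\ge|z|(2H/\theta-2)\ge|z|H$. Thus $\|\mathbf g\|^2\ge z^2H=f$.
2. If $\theta/2\le|t|\le3$, then $\chi(t/\theta)\ge1/4$ and $\operatorname{sgn}(t)\chi'(t/\theta)\ge0$. The two inequalities give $\|\mathbf g\|\ge1/4$, while $f\le29$.
3. If $|t|\ge3$, then $\partial_tf=x_2$ and $|x_2|\ge2$. Hence $f\le x_2^2/2+21\le6\|\mathbf g\|^2$.

So $f$ satisfies the PL condition with parameter $1/500$.

Let $E$ be the set where $s\notin[0,3\theta]+\mathbb Z$ and $|t|>\theta$. On $E$, we have $\mathbf g=\mathbf v$ and $f\ge7$. Each fixed point lies in $E$ with probability at least $1-5\theta$. By Lemma 17, the output has error at least $7$ with probability at least $1-5\theta-5\theta n/b$.

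Take $\theta=\sqrt{500C_3/\kappa}$. Replace $f(\mathbf x)$ by $\frac\Delta{21}f(a\mathbf x)$, with $a$ chosen to make the PL parameter $\alpha$, and rescale $\mathbf v$ accordingly. The new function is $\beta$-smooth and has initial error at most $\Delta$. For $\kappa\ge C$ and $b\ge Cn/\sqrt\kappa$, the final error is at least $\Delta/3$ with probability at least $1/2$. Averaging gives a fixed objective. ∎
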